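# A Sharp Worst-Case Threshold for Bounded Weights in Cyclic Group Lasso Training of Three-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorems of Wang, Cai, Chang and Zurada for cyclic backpropagation with a smoothed Group Lasso penalty allow learning rates $O(m^{-\tau})$ with $2/3\le\tau\le1$, and they assume that the weights stay bounded. This paper determines how far that assumption can be removed. We consider three-layer networks whose activation functions are bounded and have bounded, globally Lipschitz derivatives. For learning rates $cm^{-\tau}$ with $c,\tau>0$, the weights are bounded for all such networks, all training sets and all initial weights if and only if $\tau>3/4$.

The lower bound comes from a network with one tanh hidden neuron, a sinusoidal output neuron and 204 specially chosen samples. For $0<\tau\le3/4$ and a nonempty open set of initial weights, its output weight grows like $m^{\tau/3}$, the penalized error tends to infinity, and the gradient stays away from zero. This happens although the error function is coercive and the product of learning rate and curvature tends to zero. For $8/11<\tau\le3/4$, the same network, data and rates give bounded weights in batch mode and, almost surely, under random reshuffling.

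*Keywords:* Boundedness; Cyclic learning; Divergence; Feedforward neural networks; Group Lasso.

## 1. Introduction

Penalty terms serve two purposes in the training of feedforward networks. They remove connections that the data do not need, and they restrain the size of the remaining weights. The second effect matters for the theory, since convergence proofs for backpropagation usually work on a compact set.

For weight decay this effect is well documented. Boundedness has been proved for online learning [16] and for cyclic and almost-cyclic learning [10, 14]. The gradient of a quadratic penalty grows with the weights, so it can dominate the other terms in each update.

The Group Lasso [15] penalizes the Euclidean norms of groups of weights without squaring them. Wang, Cai, Chang and Zurada [13] applied a smoothed version to three-layer networks trained in a fixed sample order. They stated weak and strong convergence theorems for learning rates $\eta_m=O(m^{-\tau})$, $2/3\le\tau\le1$. All of these theorems use their assumption (A4), that the weight sequence is bounded. The penalized error is coercive, so one may expect (A4) to be redundant. However, the gradient of this penalty is bounded, and the argument for weight decay does not apply.

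General stability results do not settle the question. Josz and Lai [3] obtain bounded iterates for coercive tame functions, and Josz, Lai and Li [4] treat shuffling methods without a boundedness assumption. Both require steps that are small enough for the given set of initial points. Mu and Klabjan [6] bound the growth of the weights in batch training. In the other direction, Patel and Berahas [7] construct objectives with locally Lipschitz gradients on which gradient descent with diminishing steps diverges. The lower bounds in [5, 9] show that a fixed sample order can make optimization slow. To our knowledge, no earlier result identifies the decay of the learning rate that is needed to keep cyclic training bounded.

This paper finds that decay. Its contributions are the following.

1) *For bounded activations with bounded, globally Lipschitz derivatives, (A4) holds automatically when $\eta_m=o(m^{-3/4})$.*

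No restriction is placed on the initial weights, on the early learning rates or on the order within each cycle.

2) *The exponent $3/4$ cannot be improved for this class.*

For every $c>0$ and $0<\tau\le3/4$, we give a network and a training set for which cyclic training with $\eta_m=cm^{-\tau}$ diverges from a nonempty open set of initial weights. Thus the weak convergence theorem of [13] is false without (A4) for every $\tau\in[2/3,3/4]$. The output activation is sinusoidal. No such example exists when both activations are tanh or logistic functions.

3) *Random reshuffling has a strictly larger range of guaranteed boundedness.*

If the activations also have bounded continuous derivatives up to order three, reshuffling with $\eta_m=cm^{-\tau}$ gives almost surely bounded weights for $\tau>8/11$. Batch training gives bounded weights for $\tau>2/3$.

The exponent has a simple explanation. An output weight $u$ grows at most like $\sum_{k\le m}\eta_k\asymp m^{1-\tau}$. A fixed order produces a drift of size $\eta_mu^3$ in the hidden weights, and this drift need not be a gradient. It can compete with the penalty only if $m^{3-4\tau}$ does not tend to zero. The main work is to convert this drift into sustained growth of $u$ itself.

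We use the second-order expansion of a cycle, the associated modified error, and the cancellation produced by reversing a list of samples. These appear in Smith, Dherin, Barrett and De [11]. The role of Lie brackets in successive gradient updates is discussed in [1], and generating motion by commutators is a classical idea in control theory [12].

Section 2 fixes the algorithm, Section 3 states the results, and Section 4 proves them. Section 5 gives examples that delimit their scope, and Section 6 concludes.

## 2. Algorithm Description

We use the model of [13], with $p$ inputs, $n$ hidden neurons and $q$ outputs. The hidden and output activations are $g$ and $f$. The weights are $\mathbf w=(\mathbf U,\mathbf V)$, where $\mathbf U\in\mathbb R^{q\times n}$ has rows $\mathbf u_k$ and $\mathbf V\in\mathbb R^{n\times p}$ has rows $\mathbf v_i$. Norms of weight vectors and weight matrices are Euclidean. The sample $(\mathbf x^j,\mathbf y^j)$, $0\le j<J$, has error

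$$
\ell_j(\mathbf w)=\frac12\sum_{k=1}^q\Big(f\Big(\sum_{i=1}^nu_{ki}\,g(\mathbf v_i\cdot\mathbf x^j)\Big)-y^j_k\Big)^2,
$$

and we put $L=\sum_j\ell_j$. The smoothed penalty is

$$
P_\alpha(\mathbf w)=\sum_{k=1}^qh(\mathbf u_k,\alpha)+\sum_{i=1}^nh(\mathbf v_i,\alpha),\qquad
h(\mathbf z,\alpha)=\begin{cases}\|\mathbf z\|,&\|\mathbf z\|>\alpha,\\[2pt] \dfrac{\|\mathbf z\|^2}{2\alpha}+\dfrac\alpha2,&\|\mathbf z\|\le\alpha.\end{cases}
$$

It is nondecreasing in $\alpha$. Its gradient is $1/\alpha$-Lipschitz and has norm at most $\sqrt{n+q}$. For $0<\alpha\le1$,

$$
\|\mathbf w\|\le P_\alpha(\mathbf w)\le(n+q)(1+\|\mathbf w\|).\tag{1}
$$

As in [13], we take $\alpha_m=m^{-\beta}$ with a fixed $\beta\in(0,1/3)$.

Training starts at $\mathbf w^1$. Cycle $m\ge1$ uses a learning rate $\eta_m>0$ and a permutation $\pi_m$ of the samples:

$$
\begin{aligned}
\mathbf w^{m,j+1}&=\mathbf w^{m,j}-\eta_m\big(\nabla\ell_{\pi_m(j)}+\lambda\nabla P_{\alpha_m}\big)(\mathbf w^{m,j}),\qquad 0\le j<J,\\
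\mathbf w^{m,0}&=\mathbf w^m,\qquad \mathbf w^{m+1}=\mathbf w^{m,J}.
\end{aligned}\tag{2}
$$

Here $\lambda>0$ is the coefficient of the penalty in one update, written $\lambda J$ in [13, (16)–(17)]. The error function of cycle $m$ is

$$
E_m=L+\Lambda P_{\alpha_m},\qquad\Lambda=J\lambda.
$$

We compare three learning modes (cf. [2]).

- In *cyclic learning*, the mode of [13], every $\pi_m$ is the identity.
- In *almost-cyclic learning*, or random reshuffling, the $\pi_m$ are independent and uniformly distributed.
- In *batch learning*, (2) is replaced by $\mathbf w^{m+1}=\mathbf w^m-\eta_m\nabla E_m(\mathbf w^m)$.

## 3. Main Results

We write $a_m\asymp b_m$ if $a_m/b_m$ lies between two positive constants for all large $m$. Two assumptions will be used.

(H1) The functions $f,g\in C^1(\mathbb R)$ are bounded, and $f',g'$ are bounded and globally Lipschitz.

(H2) The functions $f,g\in C^3(\mathbb R)$ and their first three derivatives are bounded.

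Clearly (H2) implies (H1).

**Theorem 3.1.** *(**Boundedness**) Assume (H1), and let the permutations in (2) be arbitrary.*

*(i) There is $c_0>0$, depending only on the network, the training set and $\lambda$, with the following property. If $\limsup_m m^{3/4}\eta_m<c_0$, then the weights are bounded for every $\mathbf w^1$.*

*(ii) If $\eta_m=O(m^{-3/4})$, then either the weights are bounded or $\|\mathbf w^m\|\asymp m^{1/4}$.*

**Theorem 3.2.** *(**Divergence**) Let $\lambda,D>0$. Consider the network with $p=7$, $n=q=1$ and*

$$
g(t)=\tanh t,\qquad f(t)=\sin t+\cos t.
$$

*There are an ordered training set of 204 samples and a constant $\gamma_0>0$, depending only on $\lambda$ and $D$, with the following property. Suppose that $\eta_m\to0$ and*

$$
0\le\eta_{m+1}^{-1/3}-\eta_m^{-1/3}\le D\eta_m\quad\text{for all large }m.\tag{3}
$$

*Then, for a nonempty open set of initial weights, the output weight $u^m$ of cyclic learning satisfies*

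$$
\gamma_0\,\eta_m^{-1/3}<u^m<4\,\eta_m^{-1/3}\quad\text{for all large }m.\tag{4}
$$

*Along these sequences, $E_m(\mathbf w^m)\to\infty$ and $\liminf_m\|\nabla E_m(\mathbf w^m)\|>0$.*

**Corollary 3.3.** *(**Sharp Threshold**) Fix $\lambda,c,\tau>0$ and let $\eta_m=cm^{-\tau}$. Cyclic learning has bounded weights for all networks satisfying (H1), all training sets and all initial weights if and only if $\tau>3/4$. The same holds with (H2) in place of (H1).*

**Theorem 3.4.** *(**Other Learning Modes**) Let the initial weights be arbitrary.*

*(i) Under (H1), batch learning with $\eta_m=o(m^{-2/3})$ has bounded weights.*

*(ii) Under (H2), almost-cyclic learning with $\eta_m=cm^{-\tau}$, $c>0$, $\tau>8/11$, has almost surely bounded weights.*

**Remark:** The divergence in Theorem 3.2 is not caused by steps that are too long for the local curvature. Along (4), the Hessians of the sample errors are of order at most $\eta_m^{-2/3}$, so their products with $\eta_m$ tend to zero. Theorem 3.1(ii) shows that at $\tau=3/4$ the example has the only possible order of growth.

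Assumption (A1) of [13] asks only for locally Lipschitz derivatives, although the proof there uses a global constant [13, (49)]. Section 5.3 shows that Theorem 3.1 fails under the local condition.

## 4. Proofs

We first prove five lemmas. Unless stated otherwise, $C,C_1,C_2,\dots$ denote positive constants that depend only on the network, the training set and $\lambda$.

**Lemma 4.1.** *Assume (H1). Consider one cycle with parameters $\eta,\alpha\in(0,1]$ and iterates $\mathbf w=\mathbf w_0,\dots,\mathbf w_J=\mathbf w^+$. Number the samples in the order of presentation, put $r=1+\|\mathbf U\|$, and define $\boldsymbol\varepsilon$ by*

$$
\mathbf w^+=\mathbf w-\eta\big(\nabla L(\mathbf w)+\Lambda\nabla P_\alpha(\mathbf w)+\boldsymbol\varepsilon\big).
$$

*Then*

$$
\|\mathbf U_j-\mathbf U\|\le C\eta,\qquad\|\mathbf w_j-\mathbf w\|\le C\eta r,\qquad\|\boldsymbol\varepsilon\|\le C\eta r(r^2+1/\alpha).\tag{5}
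$$

*Under (H2), with $\mathbf S=\sum_{i<j}\nabla^2\ell_j(\mathbf w)\nabla\ell_i(\mathbf w)$, we also have*

$$
\|\boldsymbol\varepsilon+\eta\mathbf S\|\le C\big(\eta r^2+\eta^2r^5+\eta r/\alpha\big).\tag{6}
$$

*Proof.* On the convex set $\{1+\|\mathbf U\|\le R\}$, the input of each output neuron has a gradient that is bounded by $CR$ and is $CR$-Lipschitz. Its gradient with respect to $\mathbf U$ is bounded by $C$. Under (H2), its third derivative is bounded by $CR$. The chain rule gives, on this set,

$$
\|\nabla_{\mathbf U}\ell_j\|\le C,\qquad\|\nabla\ell_j\|\le CR,\qquad\operatorname{Lip}(\nabla\ell_j)\le CR^2,\tag{7}
$$

and $\|\nabla^3\ell_j\|\le CR^3$ under (H2).

The first bound in (5) follows from the first bound in (7). We may therefore take $R=Cr$ throughout the cycle, which gives the second bound. For the third, compare each gradient at $\mathbf w_j$ with its value at $\mathbf w$.

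The same comparison, with the penalty gradient bounded by a constant, gives

$$
\Big\|\mathbf w_j-\mathbf w+\eta\sum_{i<j}\nabla\ell_i(\mathbf w)\Big\|\le C(\eta+\eta^2r^3).
$$

Under (H2), Taylor's formula then yields

$$
\Big\|\nabla\ell_j(\mathbf w_j)-\nabla\ell_j(\mathbf w)+\eta\sum_{i<j}\nabla^2\ell_j(\mathbf w)\nabla\ell_i(\mathbf w)\Big\|\le Cr^2(\eta+\eta^2r^3)+Cr^3(\eta r)^2.
$$

Also $\|\nabla P_\alpha(\mathbf w_j)-\nabla P_\alpha(\mathbf w)\|\le C\eta r/\alpha$. Summing over $j$ proves (6). □

**Lemma 4.2.** *Let $\mathbf G=\nabla\Phi(\mathbf w)$ and $\mathbf w^+=\mathbf w-\eta(\mathbf G+\boldsymbol\varepsilon+\boldsymbol\nu)$. If $\nabla\Phi$ is $M$-Lipschitz on $[\mathbf w,\mathbf w^+]$ and $M\eta\le1/2$, then*

$$
\Phi(\mathbf w^+)\le\Phi(\mathbf w)-\frac\eta2\|\mathbf G\|^2+\frac\eta2\|\boldsymbol\varepsilon\|^2-\eta\,\mathbf G\cdot\boldsymbol\nu+M\eta^2\|\boldsymbol\nu\|^2.
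$$

*Proof.* The usual quadratic upper bound gives

$$
\Phi(\mathbf w^+)-\Phi(\mathbf w)\le-\eta\,\mathbf G\cdot(\mathbf G+\boldsymbol\varepsilon+\boldsymbol\nu)+\frac\eta2\|\mathbf G+\boldsymbol\varepsilon\|^2+M\eta^2\|\boldsymbol\nu\|^2.
$$

Expanding the square gives the claim. □

The next three lemmas concern the network of Theorem 3.2. Write $\mathbf w=(u,\mathbf v)\in\mathbb R\times\mathbb R^7$ and

$$
z_{\mathbf x}=u\tanh(\mathbf v\cdot\mathbf x),\qquad s(t)=\tanh'(t)=\cosh^{-2}t.
$$

Note that $z_{-\mathbf x}=-z_{\mathbf x}$, $f'(t)=f(-t)$, $f(t)f(-t)=\cos2t$ and $f(t)^2+f(-t)^2=2$.

For $\phi(t)=A\cos t+B\sin t$, define the *unit* $\mathcal U(\mathbf x,\phi)$ to be the list of four samples

$$
(\mathbf x,y),\ (-\mathbf x,\tilde y),\ (-\mathbf x,\tilde y),\ (\mathbf x,y),\qquad y=-\frac{A+B}4,\quad\tilde y=\frac{B-A}4.
$$

Its total error is

$$
(f(z_{\mathbf x})-y)^2+(f(-z_{\mathbf x})-\tilde y)^2=2+y^2+\tilde y^2+\phi(z_{\mathbf x}).\tag{8}
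$$

Define the *block* $\mathcal B(\mathbf x,\phi;\tilde{\mathbf x},\psi)$ to be the list of sixteen samples

$$
\mathcal U(\mathbf x,\phi),\quad\mathcal U(\tilde{\mathbf x},\psi),\quad\mathcal U(\mathbf x,-\phi),\quad\mathcal U(\tilde{\mathbf x},-\psi).
$$

By (8), the total error of a block is constant. A block therefore contributes nothing to $\nabla L$, but it does contribute to $\mathbf S$.

**Lemma 4.3.** *Let each of $\phi,\psi$ be a multiple of $\sin$ or of $\cos$. Put $z=z_{\mathbf x}$, $\tilde z=z_{\tilde{\mathbf x}}$, $\mathbf X=(0,s(\mathbf v\cdot\mathbf x)\mathbf x)$ and $\tilde{\mathbf X}=(0,s(\mathbf v\cdot\tilde{\mathbf x})\tilde{\mathbf x})$. For $u\ge1$, the sum over the samples of $\mathcal B(\mathbf x,\phi;\tilde{\mathbf x},\psi)$ satisfies*

$$
\begin{aligned}
\sum_{i<j}\nabla^2\ell_j\nabla\ell_i={}&u^3(\mathbf X\cdot\tilde{\mathbf X})\big(\psi''(\tilde z)\phi'(z)\tilde{\mathbf X}-\phi''(z)\psi'(\tilde z)\mathbf X\big)\\
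&+4u^3\big(\sin(4z)\|\mathbf X\|^2\mathbf X+\sin(4\tilde z)\|\tilde{\mathbf X}\|^2\tilde{\mathbf X}\big)+\mathbf R,
\end{aligned}\tag{9}
$$

*where $\|\mathbf R\|\le Cu^2$.*

*Proof.* Let $[\Phi,\Psi]=\nabla^2\Psi\nabla\Phi-\nabla^2\Phi\nabla\Psi$. This bracket is bilinear and antisymmetric. Since the gradients in the block sum to zero,

$$
\sum_{i<j}\nabla^2\ell_j\nabla\ell_i=\frac12\sum_{i<j}[\ell_i,\ell_j]-\frac14\nabla\sum_j\|\nabla\ell_j\|^2.\tag{10}
$$

The brackets within a unit cancel, because a unit reads the same in both directions. Put $\Phi=\phi(z)$ and $\Psi=\psi(\tilde z)$. Up to constants, the four units have errors $\Phi,\Psi,-\Phi,-\Psi$, so the brackets between units sum to $2[\Phi,\Psi]$. We have $\|\nabla z-u\mathbf X\|\le1$ and $\|\nabla^2z\|\le Cu$, and likewise for $\tilde z$. Hence $[\Phi,\Psi]$ equals the first term on the right of (9), up to an error of norm at most $Cu^2$.

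Next consider the eight samples of $\mathcal U(\mathbf x,\pm\phi)$. The derivatives of their errors with respect to $z$ are

$$
\cos2z\pm yf(-z)\qquad\text{and}\qquad-\cos2z\pm\tilde yf(z),
$$

each occurring twice. Since $AB=0$, we have $y^2=\tilde y^2$, and the squares sum to $8\cos^22z+8y^2$. These samples therefore contribute

$$
-\tfrac14\nabla\big[(8\cos^22z+8y^2)\|\nabla z\|^2\big]
$$

to the last term of (10). Up to an error of norm at most $Cu^2$, this is $4u^3\sin(4z)\|\mathbf X\|^2\mathbf X$. The other eight samples are treated in the same way. □

We now define the training set. Denote the coordinate vectors of $\mathbb R^7$ by $\mathbf e_*,\mathbf e_k,\mathbf d_k$, where $k$ runs over the integers modulo 3, and write

$$
\mathbf v=b\,\mathbf e_*+\sum_k(\theta_k\mathbf e_k+\delta_k\mathbf d_k).
$$

Put $\Lambda=204\lambda$ and $\sigma=3\sqrt3/(2\Lambda)$. Choose $A_1,A_2$ so that

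$$
\kappa(t)=A_1s(t)^3+8A_2s(2t)^3\quad\text{satisfies}\quad\kappa(1)=0,\quad\kappa'(1)=-\sigma.
$$

This linear system is nonsingular, because $s(t)^3$ and $s(2t)^3$ have different logarithmic derivatives at $t=1$, namely $-6\tanh1$ and $-12\tanh2$.

Let $K$ be large, and let $\mathbf x_k=\frac12(\mathbf e_*+\mathbf e_k-\mathbf d_{k-1})$. The training set consists of the following lists, for $k=0,1,2$ in turn:

$$
\mathcal B(\mathbf e_k,K^2\cos;\ \mathbf e_k+\mathbf d_k,\cos),\qquad\mathcal B(\mathbf e_k,K^2\sin;\ \mathbf e_k+\mathbf d_k,\sin),\tag{11}
$$

$$
\mathcal B(\mathbf e_k,A_1K^2\cos;\ \mathbf e_k,\sin),\qquad\mathcal B(2\mathbf e_k,A_2K^2\cos;\ 2\mathbf e_k,\sin),\tag{12}
$$

$$
\mathcal U\big(\mathbf x_k,\ K\cos(\,\cdot+2\pi k/3)\big).\tag{13}
$$

It has $3(4\cdot16+4)=204$ samples.

The blocks (12) hold $\theta_k$ near 1. The blocks (11) hold $\delta_k$ near 0, but they push along the oblique direction $2\mathbf e_k+\mathbf d_k$. A force applied to $\delta_k$ by (13) is thereby passed on to $\theta_k$. The resulting displacements have the phase needed for (13) to push $u$ upward.

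To make this precise, let $\rho_m=\eta_m^{-1/3}$. At the start of cycle $m$, define

$$
\gamma=\frac u{\rho_m},\qquad\chi=\log(2\rho_m)-b-1,\qquad a=\gamma e^\chi=2ue^{-b-1},\qquad\omega_k=u-a+\frac{2\pi k}3,
$$

$$
\zeta_k=u\delta_k,\qquad\xi_k=K(\theta_k-2\delta_k-1),\qquad\xi_k^*=\frac{2\Lambda a}{3\gamma^3}\cos\omega_k.
$$

With $\gamma_0=\min\{1/16,\ \Lambda/(2D)\}$, put

$$
\Omega_m=\Big\{\mathbf w:\ \gamma_0<\gamma<4,\quad|\chi|<\tfrac14,\quad|\zeta_k|<1,\quad|\xi_k-\xi_k^*|<K^{-1/2}\ \text{ for all }k\Big\}.
$$

This set is open. It is nonempty, as one sees by choosing $u$, $b$, the $\delta_k$ and the $\theta_k$ in that order.

In the next two lemmas, *the constants in $O(\cdot)$ depend only on $\lambda$ and $D$, and not on $K$*. The symbol $o(1)$ denotes a quantity that tends to zero as $m\to\infty$ with $K$ fixed, uniformly on $\Omega_m$. We first take $K$ large in terms of $\lambda$ and $D$, and then take $m$ large. In particular, any $o(1)$ can be absorbed into $O(1/K)$. We write $\eta=\eta_m$, and $\Delta$ denotes the change over cycle $m$.

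**Lemma 4.4.** *Suppose that $\eta_m\to0$. For large $K$ and then large $m$, a cycle starting in $\Omega_m$ satisfies*

$$
\Delta u=\eta\big[\Lambda(e^{2\chi}/\gamma-1)+O(K^{-1/2})\big],\tag{14}
$$

$$
\Delta b=\eta\big[\Lambda(e^{3\chi}-1)+O(K^{-1/2})\big],\tag{15}
$$

$$
\Delta\delta_k=\eta\big[-N_k+O(K)\big],\tag{16}
$$

$$
\Delta\xi_k=\eta\big[-\sigma\gamma^3K^2(\xi_k-\xi_k^*)+O(K)\big],\tag{17}
$$

*where $N_k=\gamma^3K^2s(\theta_k)^3\sin\big(s(\theta_k)\zeta_k\big)$.*

*Proof.* On $\Omega_m$ we have $\eta u^3=\gamma^3$, $\xi_k=O(1)$, $\delta_k=o(1)$ and $\theta_k=1+\xi_k/K+o(1)$. Moreover, $u$ and $b$ tend to infinity uniformly.

By (5), the weights move by $o(1)$ during the cycle. Thus $|u|$ and $\|\mathbf v\|$ exceed 1 throughout, and the cycle coincides with the cycle for $\alpha=1$. For this value of $\alpha$, the right side of (6) is $o(1)$. Since $\mathbf v/\|\mathbf v\|=\mathbf e_*+o(1)$, we obtain

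$$
\Delta\mathbf w/\eta=-\nabla L-\Lambda(1,\mathbf e_*)+\eta\mathbf S+o(1).\tag{18}
$$

We first compute $\nabla L$. Put $a_k=ae^{-\xi_k/K}$. Since $2\mathbf v\cdot\mathbf x_k=b+\theta_k-\delta_{k-1}$, we have $2ue^{-2\mathbf v\cdot\mathbf x_k}=a_k+o(1)$. For $t\ge0$,

$$
\tanh t=1-2e^{-2t}+O(e^{-4t}),\qquad s(t)=4e^{-2t}+O(e^{-4t}),\qquad|s'(t)|\le2s(t).
$$

It follows that

$$
z_{\mathbf x_k}=u-a_k+o(1),\qquad\nabla z_{\mathbf x_k}=(1,2a_k\mathbf x_k)+o(1),\qquad\nabla^2z_{\mathbf x_k}=O(1).\tag{19}
$$

By (8), $-\nabla L=\sum_k\mu_k\nabla z_{\mathbf x_k}$, where $\mu_k=K\sin(z_{\mathbf x_k}+2\pi k/3)$. Using $a_k=a-a\xi_k/K+O(K^{-2})$, we find

$$
\begin{aligned}
\mu_k&=K\sin\omega_k+a\xi_k\cos\omega_k+O(1/K),\\
a_k\mu_k&=Ka\sin\omega_k+a^2\xi_k\cos\omega_k-a\xi_k\sin\omega_k+O(1/K).
\end{aligned}\tag{20}
$$

We next compute $\eta\mathbf S$. By (19), the errors of the samples in (13) have gradients and Hessians bounded by $C$. By (7), every term of $\mathbf S$ involving one of them has norm at most $Cu^2$, and so contributes $o(1)$. The terms with $i$ in one block and $j$ in another sum to zero, because each block has constant total error. It remains to apply Lemma 4.3 to each block.

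For the two blocks (11), the products $\psi''(\tilde z)\phi'(z)$ sum to $-K^2\sin(\tilde z-z)$, and the products $\phi''(z)\psi'(\tilde z)$ sum to $K^2\sin(\tilde z-z)$. Here

$$
\tilde z-z=u\big(\tanh(\theta_k+\delta_k)-\tanh\theta_k\big)=s(\theta_k)\zeta_k+o(1).
$$

The first term of (9) thus contributes $-N_k(0,2\mathbf e_k+\mathbf d_k)+o(1)$ to $\eta\mathbf S$.

For the two blocks (12), we have $\tilde z=z$, and $\psi''\phi'-\phi''\psi'$ equals $A_1K^2$ and $A_2K^2$, respectively. The first term of (9) contributes $\gamma^3K^2\kappa(\theta_k)(0,\mathbf e_k)$.

The second term of (9) does not involve the targets. It contributes $O(1)$, and only to the coordinates $\theta_k$ and $\delta_k$. Consequently, (18) reads

$$
\begin{aligned}
\Delta u/\eta&=\textstyle\sum_k\mu_k-\Lambda+o(1),\\
\Delta b/\eta&=\textstyle\sum_ka_k\mu_k-\Lambda+o(1),\\
\Delta\theta_k/\eta&=a_k\mu_k+\gamma^3K^2\kappa(\theta_k)-2N_k+O(1),\\
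\Delta\delta_k/\eta&=-a_{k+1}\mu_{k+1}-N_k+O(1).
\end{aligned}\tag{21}
$$

The last line gives (16).

The three phases satisfy $\sum_k\sin\omega_k=\sum_k\sin\omega_k\cos\omega_k=0$ and $\sum_k\cos^2\omega_k=3/2$. Since $|\xi_k-\xi_k^*|<K^{-1/2}$,

$$
\sum_k\xi_k\cos\omega_k=\frac{\Lambda a}{\gamma^3}+O(K^{-1/2}),\qquad\sum_k\xi_k\sin\omega_k=O(K^{-1/2}).
$$

Together with (20), (21) and $a=\gamma e^\chi$, this proves (14) and (15).

Finally, $N_k$ cancels in $\Delta\xi_k=K(\Delta\theta_k-2\Delta\delta_k)$. We have $K^2\kappa(\theta_k)=-\sigma K\xi_k+O(1)$ and $\sin\omega_k+2\sin\omega_{k+1}=\sqrt3\cos\omega_k$. Hence

$$
\Delta\xi_k/\eta=K^2\big(\sqrt3\,a\cos\omega_k-\sigma\gamma^3\xi_k\big)+O(K).
$$

Since $\sqrt3/\sigma=2\Lambda/3$, this is (17). □

**Lemma 4.5.** *For all sufficiently large $K$, depending only on $\lambda$ and $D$, the following holds. If $\eta_m\to0$ and (3) is satisfied, then cycle $m$ maps $\Omega_m$ into $\Omega_{m+1}$ for all large $m$.*

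*Proof.* Each quantity that defines $\Omega_m$ is confined to an interval independent of $m$. It suffices to show that each changes by $o(1)$ in a cycle, and that it moves inward whenever it lies within a fixed distance of an endpoint.

*Case (I): $\gamma$.* We have $\rho_{m+1}\Delta\gamma=\Delta u-\gamma(\rho_{m+1}-\rho_m)$. By (3) and (14), $\Delta\gamma=O(\eta)$. Note that $1/2<e^{2\chi}<2$. If $\gamma\ge3$, then

$$
\rho_{m+1}\Delta\gamma\le\eta\big[-\Lambda/3+O(K^{-1/2})\big]<0.
$$

If $\gamma\le2\gamma_0$, then $\gamma\le1/8$ and $\gamma D\le\Lambda$, so

$$
\rho_{m+1}\Delta\gamma\ge\eta\big[2\Lambda+O(K^{-1/2})\big]>0.
$$

*Case (II): $\chi$.* By (3), $0\le\log(\rho_{m+1}/\rho_m)\le D\eta/\rho_m$. Thus (15) gives

$$
\Delta\chi=\eta\big[-\Lambda(e^{3\chi}-1)+O(K^{-1/2})\big].
$$

This is $O(\eta)$, and its sign is opposite to that of $\chi$ when $|\chi|\ge1/8$.

*Case (III): $\zeta_k$.* By (14) and (16),

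$$
\Delta\zeta_k=(u+\Delta u)\Delta\delta_k+\delta_k\Delta u=\eta(u+\Delta u)\big[-N_k+O(K)\big].
$$

This is $o(1)$, since $\eta u\to0$. We have $\theta_k\in[0,2]$, and so $s(2)\le s(\theta_k)\le1$. If $1/2\le|\zeta_k|<1$, it follows that

$$
N_k\operatorname{sign}\zeta_k\ge\gamma_0^3K^2s(2)^3\sin\big(s(2)/2\big).
$$

For large $K$ this dominates $O(K)$, and $\zeta_k$ moves toward zero.

*Case (IV): $\xi_k-\xi_k^*$.* The quantity $\xi_k^*$ is a fixed smooth function of $(u,\gamma,\chi)$. Its gradient is $O(1)$ for $\gamma_0/2\le\gamma\le5$ and $|\chi|\le1$. All three arguments change by $O(\eta)$, so $\Delta\xi_k^*=O(\eta)$. By (17),

$$
\Delta(\xi_k-\xi_k^*)=\eta\big[-\sigma\gamma^3K^2(\xi_k-\xi_k^*)+O(K)\big]=o(1).
$$

If $|\xi_k-\xi_k^*|\ge K^{-1/2}/2$, the first term in the bracket has absolute value at least $\sigma\gamma_0^3K^{3/2}/2$. For large $K$ it dominates the second, and $\xi_k-\xi_k^*$ moves toward zero. □

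**Proof of Theorem 3.1.** Fix $c>\limsup_m m^{3/4}\eta_m$, and put

$$
r_m=1+\|\mathbf U^m\|,\qquad Y_m=1+E_m(\mathbf w^m)/\Lambda.
$$

Since $L$ is nonnegative and bounded, (1) gives $r_m\le Y_m\asymp1+\|\mathbf w^m\|$. The inequalities below hold for all large $m$. Their constants do not depend on $c$ or $\mathbf w^1$.

Summing the first bound in (5) gives $r_m\le C_1cm^{1/4}$. Hence $\eta_m(r_m^2+1/\alpha_m)\to0$, and Lemma 4.2 applies with $\Phi=E_m$ and $\boldsymbol\nu=0$. Using (5) and $E_{m+1}\le E_m$, we get

$$
Y_{m+1}\le Y_m+C\eta_m^3r_m^2\big(r_m^4+m^{2/3}\big)\le Y_m+C_2c^7m^{-5/4}r_m^2.\tag{22}
$$

Inserting $r_m\le C_1cm^{1/4}$ into (22) and summing gives

$$
Y_m\le C_3c^9m^{1/4}.\tag{23}
$$

Inserting $r_m\le Y_m$ instead, and using $1/(1+t)\ge1-t$ for $t\ge0$, gives

$$
1/Y_{m+1}\ge1/Y_m-C_2c^7m^{-5/4}.
$$

Suppose that $\{\mathbf w^m\}$ is unbounded. Then $\liminf_m1/Y_m=0$, so

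$$
1/Y_m\le C_2c^7\sum_{k\ge m}k^{-5/4}\le5C_2c^7m^{-1/4}.\tag{24}
$$

Inequalities (23) and (24) prove (ii). They also force $5C_2C_3c^{16}\ge1$, which proves (i) with $c_0=(5C_2C_3)^{-1/16}$. By (5), boundedness of $\{\mathbf w^m\}$ implies boundedness of all the iterates $\mathbf w^{m,j}$. □

**Proof of Theorem 3.2.** Take the training set (11)–(13) with $K$ large, and let Lemma 4.5 apply for all $m\ge m_0$. We must show that $\Omega_{m_0}$ can be reached, whatever the first $m_0-1$ learning rates are.

A single update has the form $\mathbf w\mapsto\mathbf w-\mathbf F(\mathbf w)$. Here $\mathbf F=(F_u,\mathbf F_v)$ is continuous, $|F_u|\le A$ and $\|\mathbf F_v\|\le A(1+|u|)$, for a constant $A$ depending on the update. Given $\bar{\mathbf w}=(\bar u,\bar{\mathbf v})$, the map $\mathbf w\mapsto\bar{\mathbf w}+\mathbf F(\mathbf w)$ sends the compact convex set

$$
\big\{|u-\bar u|\le A,\quad\|\mathbf v-\bar{\mathbf v}\|\le A(1+|\bar u|+A)\big\}
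$$

into itself. By Brouwer's theorem it has a fixed point, and the update sends this point to $\bar{\mathbf w}$.

Every update is therefore continuous and surjective, and so is the map $\mathbf w^1\mapsto\mathbf w^{m_0}$. The preimage of $\Omega_{m_0}$ is nonempty and open. For initial weights in this preimage, $\mathbf w^m\in\Omega_m$ for all $m\ge m_0$. This proves (4), and $E_m(\mathbf w^m)\ge\Lambda u^m\to\infty$.

Finally, (19) and (20) give $\partial E_m/\partial\theta_k=-Ka\sin\omega_k+O(1)$ on $\Omega_m$. We have $a\ge\gamma_0e^{-1/4}$ and $\sum_k\sin^2\omega_k=3/2$. If $K$ was chosen large enough, then $\|\nabla E_m(\mathbf w^m)\|\ge1$ for all large $m$. □

**Proof of Corollary 3.3.** For $\tau>3/4$, apply Theorem 3.1(i). For $0<\tau\le3/4$, concavity gives

$$
\eta_{m+1}^{-1/3}-\eta_m^{-1/3}\le\frac\tau3c^{-4/3}m^{4\tau/3-1}\eta_m.\tag{25}
$$

Thus (3) holds with $D=c^{-4/3}/4$, and Theorem 3.2 applies. Its activations satisfy (H2). □

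**Proof of Theorem 3.4.** (i) The gradient of $E_m$ with respect to $\mathbf U$ is bounded, so $r_m=1+\|\mathbf U^m\|=o(m^{1/3})$. Hence $\eta_m(r_m^2+1/\alpha_m)\to0$. By (7) and Lemma 4.2 with $\boldsymbol\varepsilon=\boldsymbol\nu=0$, the sequence $E_m(\mathbf w^m)$ is eventually nonincreasing. Boundedness follows from (1).

(ii) By Theorem 3.1, we may assume $8/11<\tau\le3/4$. Constants may now depend on $c$, $\tau$ and $\mathbf w^1$. Put $T=m^{1-\tau}$, $\eta=\eta_m$ and $r=r_m$. On every sample path, $r\le CT$. Moreover, $\eta T^2\to0$ and $1/\alpha_m\le m^{1/3}\le T^2$.

Following [11], define

$$
Q=\frac14\sum_j\|\nabla\ell_j\|^2,\qquad\widehat E_m=E_m+\eta_mQ,\qquad\mathbf G=\nabla\widehat E_m(\mathbf w^m).
$$

Then $E_m\le\widehat E_m$ and $\widehat E_{m+1}\le\widehat E_m$. On $[\mathbf w^m,\mathbf w^{m+1}]$ we have $\|\nabla Q\|\le Cr^3$ and $\|\nabla^2Q\|\le Cr^4$, so $\nabla\widehat E_m$ is $CT^2$-Lipschitz there.

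Let $\mathbb E_m$ denote expectation conditional on $\pi_1,\dots,\pi_{m-1}$. Each sample precedes each other sample with probability $1/2$. Therefore

$$
\mathbb E_m\mathbf S=\frac12\sum_{i\ne j}\nabla^2\ell_j\nabla\ell_i=\frac12\nabla^2L\,\nabla L-\nabla Q.
$$

Put $\boldsymbol\nu=-\eta(\mathbf S-\mathbb E_m\mathbf S)$, so that $\mathbb E_m\boldsymbol\nu=0$ and $\|\boldsymbol\nu\|\le C\eta r^3$. Since $\|\nabla L\|\le\|\mathbf G\|+C+C\eta r^3$, inequality (6) gives

$$
\mathbf w^{m+1}=\mathbf w^m-\eta(\mathbf G+\widehat{\boldsymbol\varepsilon}+\boldsymbol\nu),\qquad
\|\widehat{\boldsymbol\varepsilon}\|\le C\eta r^2\|\mathbf G\|+C\big(\eta r^2+\eta^2r^5+\eta rm^{1/3}\big).
$$

Apply Lemma 4.2. For large $m$, the part of $\frac\eta2\|\widehat{\boldsymbol\varepsilon}\|^2$ involving $\mathbf G$ is absorbed by $-\frac\eta2\|\mathbf G\|^2$. With $\widehat Y_m=1+\widehat E_m(\mathbf w^m)/\Lambda\ge r$, we obtain

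$$
\mathbb E_m\widehat Y_{m+1}\le\widehat Y_m+C\big(\eta^3r^4+\eta^5r^{10}+\eta^3r^2m^{2/3}+\eta^4T^2r^6\big)\le(1+t_m)\widehat Y_m,
$$

where

$$
t_m=C\big(m^{3-6\tau}+m^{9-14\tau}+m^{5/3-4\tau}+m^{7-11\tau}\big).
$$

In the last step, one factor $r$ in each term was bounded by $\widehat Y_m$ and the others by $CT$.

All four exponents are less than $-1$ when $\tau>8/11$, so $\sum_mt_m<\infty$. As in [8], the sequence $\widehat Y_m/\prod_{k<m}(1+t_k)$ is, from a deterministic index on, a nonnegative supermartingale. It converges almost surely. Hence $\widehat Y_m$ is almost surely bounded, and so are the weights. □

## 5. Examples

Three analytical examples show the scope of the results.

### *5.1. One Network in Three Learning Modes*

Fix $\lambda>0$, take the network and training set of Theorem 3.2 with $D=1/4$, and let $\eta_m=cm^{-\tau}$. By (25), condition (3) holds for every $c>0$ when $0<\tau<3/4$, and for $c\ge1$ when $\tau=3/4$. The theorems give the following comparison for this single problem.

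| Learning mode | Bounded for every initial weight | Divergent on a nonempty open set |
|---|---|---|
| Cyclic | $\tau>3/4$, or $\tau=3/4$ and $c<c_0$ | $0<\tau<3/4$, or $\tau=3/4$ and $c\ge1$ |
| Almost-cyclic | $\tau>8/11$, almost surely | not determined |
| Batch | $\tau>2/3$ | not determined |

### *5.2. Sigmoidal Activations*

Suppose that (H1) holds and that $tf'(t)$ and $tg'(t)$ are bounded, as they are for tanh and the logistic function. Then (2) has bounded weights for every bounded sequence of learning rates.

Indeed, if $z$ is the input of output neuron $k$, then

$$
\mathbf u_k\cdot\nabla_{\mathbf u_k}\ell_j=(f(z)-y_k^j)f'(z)z
$$

is bounded, and so is $\nabla_{\mathbf u_k}\ell_j$. When $\|\mathbf u_k\|\ge1$, the increment of $\|\mathbf u_k\|^2$ in one update is therefore at most $\eta_m(C'-2\lambda\|\mathbf u_k\|)$, where $C'$ also depends on $\sup_m\eta_m$. Since the steps in $\mathbf u_k$ are bounded, $\mathbf U$ stays bounded. The same argument then applies to each $\mathbf v_i$. A divergent example thus needs an activation outside this class.

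### *5.3. Locally Lipschitz Derivatives*

If $f'$ is only required to be locally Lipschitz, divergence can occur for any rates with $\sum_m\eta_m=\infty$. As in [7], one fits the function to a prescribed trajectory.

Take $p=n=q=J=1$, $g\equiv1$ and target 1, and put $t_m=2+\sum_{k<m}\eta_k$. The points $t_m$ have no finite accumulation point. Using disjoint rescaled bumps, choose a smooth $f$ such that $f$ and $f'$ are bounded, $f(t_m)=0$ and $f'(t_m)=1+\lambda$. Starting from $u^1=2$, the update (2) gives $u^m=t_m\to\infty$.

## 6. Conclusions

For bounded activations with bounded, globally Lipschitz derivatives, the exponent $3/4$ splits the range of learning rates in [13] into two parts. Above it, the boundedness assumption is redundant. At and below it, the assumption cannot be dropped, even for a network with one hidden neuron and analytic activations. For $8/11<\tau\le3/4$, reshuffling the samples of the divergent example restores boundedness almost surely.

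The lower bound is a worst-case statement. It uses exact cancellations between samples and specially located initial weights. We do not claim that it persists under perturbations of the data or arises from the usual small random initializations. Whether the exponents $8/11$ and $2/3$ in Theorem 3.4 are sharp, and how the cyclic threshold changes with depth, are left open.
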